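# How Often Does a Robust Route Fail? Probabilistic Guarantees for Time Windows under Independent Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robust feasible route can still miss a time window, because random travel times need not stay in the uncertainty set. We study the largest possible value of this risk for a route with $m$ arcs and independent travel times, over all time windows and deviation sizes. For the cardinality-constrained set with budget $\Gamma$ and symmetric bounded deviations, we determine the worst-case risk within a factor of two for all $m$ and $\Gamma$. It is at most $8e^{-\Gamma^2/(2m)}$, with no factor for the number of subpaths. For $\Gamma=\lambda\sqrt m$ with $\lambda$ fixed and centered bounded deviations, it converges to $\mathbb P(\max_{0\le t\le1}|B_t|>\lambda)$, where $B$ is a Brownian motion. For large $\lambda$, this is asymptotically four times the limit of the Bertsimas–Sim bound for one constraint. For the axis-parallel ellipsoid of radius $\Omega$ and sub-Gaussian deviations, the risk is $O(me^{-\Omega^2/2})$. For Gaussian deviations, we determine its worst-case order for all $m$ and $\Omega\ge1$.

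**Keywords:** vehicle routing problem, time windows, robust optimization, probabilistic guarantees, reflected random walk.

## 1 Introduction

Robust optimization protects a vehicle route against all travel times in a given uncertainty set. The decision-maker chooses the size of this set, but is ultimately concerned with the probability that the route misses a time window. We call this probability the *risk* of the route.

Agra et al. [1] and Munari et al. [2] developed exact methods for the robust vehicle routing problem with time windows (RVRPTW) under the cardinality-constrained set. Bartolini et al. [3] treated the single-vehicle problem under a knapsack set. Recently, Campos et al. [4] characterized robust feasibility for every compact convex set, and compared five families of sets by simulating the risk of their solutions. In those experiments the cardinality-constrained set quickly reached negligible risk, while the ellipsoidal set did not at the radii tested. Their comparison leads to our question: *if a route passes the robust feasibility test, how large can its risk be?*

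For one linear constraint with $m$ independent, symmetric and bounded coefficients, the answer is classical. Ben-Tal and Nemirovski [5] obtained the bound $e^{-\Omega^2/2}$ for ellipsoidal protection of radius $\Omega$. Bertsimas and Sim [6] obtained $e^{-\Gamma^2/(2m)}$ for budget $\Gamma$, together with a tight binomial bound. When $\Gamma=\lambda\sqrt m$, the latter tends to the standard normal tail $\bar\Phi(\lambda)$. Poss [7] used these bounds to make the budget depend on the solution. Bertsimas et al. [8] extended the theory to general convex sets and to constraints that are concave in the uncertain parameters.

These single-constraint bounds do not apply to a whole route. Waiting makes the arrival times convex in the travel times, and each of the $m(m+1)/2$ subpaths imposes its own constraint. A union bound over the subpaths certifies a fixed risk only when $\Gamma$ is of order $\sqrt{m\ln m}$, or when $\Omega^2$ is about $4\ln m$. The abstract of [9] reports a violation probability for a budgeted model with hard time windows, and Bandi et al. [10] study the closely related queueing recursion under uncertainty sets. However, we know of no matching upper and lower bounds for the risk of a robust route.

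The closest probabilistic result is due to Siegmund and Venkatraman [11]; see also Kabluchko [12]. For independent and identically distributed Gaussian variables, the square of the largest standardized interval sum is $2\ln m+\ln\ln m+O(1)$ in probability. This gives a sufficient radius when all deviations are equal and Gaussian.

This paper makes three contributions:

- For the cardinality-constrained set and independent, symmetric, bounded deviations, the worst-case risk is determined within a factor of two for every route length and budget.
- For independent, centered, bounded deviations, its exact limit is found when $\Gamma=\lambda\sqrt m$. A risk of 5% asymptotically requires $\Gamma\approx2.24\sqrt m$, against $1.64\sqrt m$ for one constraint.
- For the axis-parallel ellipsoid and independent sub-Gaussian deviations of arbitrary sizes, a fixed risk is guaranteed by $\Omega^2=2\ln m+O(1)$. This is optimal, and it is smaller than the threshold of [11] by the term $\ln\ln m$.

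Section 2 defines the problem. Sections 3 and 4 state the results for the two sets, Section 5 discusses the choice of budgets, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem definition and uncertainty sets

### 2.1 Routes and risk

Number the nodes of a route $0,1,\dots,m$ in the order of visit. Arc $i$ joins node $i-1$ to node $i$ and takes time $\bar t_i+\hat t_i\xi_i$. Here $\bar t_i$ is the nominal time, including service, $\hat t_i\ge0$ is the size of the deviation, and $\xi_i$ is random. Node $i$ has the time window $[w_i^a,w_i^b]$. The service start times are

$$\tau_0=w_0^a,\qquad \tau_i=\max\{w_i^a,\ \tau_{i-1}+\bar t_i+\hat t_i\xi_i\}.$$

The route *fails* if $\tau_p>w_p^b$ for some $p$. Its risk is the probability of failure.

We remove the nominal times by setting $a_i=w_i^a-\sum_{j\le i}\bar t_j$ and $b_i=w_i^b-\sum_{j\le i}\bar t_j$. Up to a common shift, any numbers $a_i\le b_i$ arise in this way from a route with sufficiently large nominal times.

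A *subpath* is a set of arcs $I=(s,p]=\{s+1,\dots,p\}$, and its delay is $X(I)=\sum_{i\in I}\hat t_i\xi_i$. Expanding the recursion shows that the route fails if and only if

$$X(s,p]>b_p-a_s\quad\text{for some }s<p. \tag{1}$$

We then say that the pair $(s,p)$ is *violated*.

Let $h(I)$ be the maximum of $X(I)$ over the uncertainty set. By (1), the route is robust feasible if and only if

$$b_p-a_s\ge h(s,p]\quad\text{for all }s<p. \tag{2}$$

This is the characterization of Campos et al. [4, Theorem 3.1 and equation (33)].

### 2.2 Uncertainty sets

**Cardinality-constrained set ($U_\Gamma$).** This set is defined by $\xi\in[0,1]^m$ and $\sum_i\xi_i\le\Gamma$. The maximum delay on $I$ is the sum of its $\Gamma$ largest deviations, with the last one taken fractionally if necessary. Equivalently,

$$h_\Gamma(I)=\int_0^\infty\min\{\Gamma,N_I(u)\}\,du,\qquad N_I(u)=|\{i\in I:\hat t_i>u\}|. \tag{3}$$

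**Ellipsoidal set ($U_\Omega$).** This set is defined by $\sum_i\xi_i^2\le\Omega^2$. With $v_k=\sum_{i\le k}\hat t_i^2$, we have

$$h(s,p]=\Omega\sqrt{v_p-v_s}. \tag{4}$$

Campos et al. [4] take $\Omega\le1$, so that the ellipsoid lies in the box $[-1,1]^m$. We allow every radius and do not truncate the ellipsoid to the box.

## 3 Risk under the cardinality-constrained set

For $x\in\mathbb R^m$, let

$$D(x)=\max_{0\le s\le p\le m}\ \sum_{i=s+1}^p x_i .$$

This is the greatest height reached by a walk with steps $x_i$ that is reflected at zero. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, and define

$$\pi(m,\Gamma)=\mathbb P(D(\varepsilon)>\Gamma).$$

Let $\rho(m,\Gamma)$ be the supremum of the risk over all routes with $m$ arcs that are robust feasible for $U_\Gamma$, and over all independent symmetric variables $\xi_i\in[-1,1]$. These are the distributional assumptions of Bertsimas and Sim [6].

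**Theorem 3.1.** *For every $m\ge1$ and $\Gamma\ge0$,*

$$\pi(m,\Gamma)\ \le\ \rho(m,\Gamma)\ \le\ 2\pi(m,\Gamma)\ \le\ 8\,\mathbb P\Big(\sum_{i=1}^m\varepsilon_i>\Gamma\Big)\ \le\ 8e^{-\Gamma^2/(2m)}.$$

*Proof.* See Appendix A. □

The lower bound comes from a route with equal deviations, which is not always the worst route. For example, take $m=3$, $\Gamma=1$, $\hat t=(1,\frac12,1)$ and $[a_i,b_i]=[0,1]$. With $\xi=\varepsilon$, this route fails whenever at least two signs are positive. Its risk is $1/2$, whereas $\pi(3,1)=3/8$.

The next theorem shows that this effect disappears on long routes, and that symmetry is then unnecessary. Define $\bar\rho(m,\Gamma)$ in the same way as $\rho(m,\Gamma)$, but allow all independent variables $\xi_i\in[-1,1]$ with mean zero.

**Theorem 3.2.** *For every fixed $\lambda>0$,*

$$\lim_{m\to\infty}\rho(m,\lambda\sqrt m)=\lim_{m\to\infty}\bar\rho(m,\lambda\sqrt m)=\mathbb P\Big(\max_{0\le t\le1}|B_t|>\lambda\Big),$$

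*where $B$ is a standard Brownian motion.*

*Proof.* See Appendix B. □

By the classical reflection formula, the limit equals

$$4\big[\bar\Phi(\lambda)-\bar\Phi(3\lambda)+\bar\Phi(5\lambda)-\cdots\big]. \tag{5}$$

Its ratio to the single-constraint limit $\bar\Phi(\lambda)$ is less than four, and tends to four as $\lambda\to\infty$.

The proof of Theorem 3.1 bounds the probability that some subpath exceeds its allowance $h_\Gamma$. The proof of Theorem 3.2 uses an additional fact: the thresholds in (1) are differences $b_p-a_s$. This allows us to measure each delay relative to a local window width, and thus to compare deviations of very different sizes with a single reflected walk.

## 4 Risk under the ellipsoidal set

We call $\xi_i$ *sub-Gaussian* if $\mathbb Ee^{\theta\xi_i}\le e^{\theta^2/2}$ for all real $\theta$. Such a variable has mean zero. Examples include standard normal variables and all centered variables in $[-1,1]$.

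**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following properties.*

*(i) If the $\xi_i$ are independent and sub-Gaussian, every route with $m$ arcs that is robust feasible for $U_\Omega$ has risk at most $Cme^{-\Omega^2/2}$.*

*(ii) If the $\xi_i$ are independent standard normal variables and $\Omega\ge1$, the supremum of the risk over these routes lies between $1-e^{-cr}$ and $\min\{1,Cr\}$, where*

$$r=m\,\min\{1,m/\Omega\}\,e^{-\Omega^2/2}.$$

*Proof.* See Appendix C for (i) and Appendix D for (ii). □

For a fixed target risk in $(0,1)$, the smallest sufficient radius therefore satisfies $\Omega^2=2\ln m+O(1)$. At this radius, with equal Gaussian deviations, the result of [11] shows that some subpath exceeds its allowance (4) with probability tending to one. The route nevertheless meets the target. The reason is that the differences $b_p-a_s$ cannot be close to the strictly concave allowance (4) for too many pairs at once.

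**Remark (bounded deviations).** The leading term $2\ln m$ is also necessary for $\xi=\varepsilon$. Let $\Omega^2=(2-\eta)\ln m$ with $0<\eta<2$, and put $n=\lceil\ln^2m\rceil$ and $\theta=\Omega/\sqrt n$. Take $\hat t_i=1$, $a_i=\theta i/2$ and $b_i=a_i+\Omega^2/(2\theta)$. Then (2) holds, with equality when $p-s=n$. By the binomial moderate-deviation estimate, each of $\lfloor m/n\rfloor$ disjoint subpaths of length $n$ is violated with probability $m^{-1+\eta/2+o(1)}$. These events are independent, so the risk tends to one.

**Remark (independence).** Theorem 4.1 does not extend to correlated ellipsoids. Let the delay on arc $i$ be $G_i-G_{i-1}$, where the $G_i$ are independent $N(0,\frac12)$ variables. Every subpath has delay variance one, so the windows $[a_i,b_i]=[0,\Omega]$ are robust feasible for the covariance ellipsoid of radius $\Omega$. However, $\max_{s<p}(G_p-G_s)/\sqrt{\ln m}\to2$ in probability. The value $\Omega^2\sim4\ln m$ from the union bound is then necessary.

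## 5 Choosing the budget

Table 1 summarizes the consequences for long routes. There, $\lambda_\alpha$ is the value of $\lambda$ at which (5) equals $\alpha$. In particular, $\lambda_{0.05}\approx2.24$ and $\lambda_{0.01}\approx2.81$.

Table 1: Protection that guarantees a fixed risk $\alpha$ as $m\to\infty$, under the assumptions of Theorems 3.2 and 4.1

| Uncertainty set | One constraint | Union bound over subpaths | Smallest value for a route |
|---|---|---|---|
| $U_\Gamma$ | $\Gamma\sim\bar\Phi^{-1}(\alpha)\sqrt m$, for $\alpha<\frac12$ | $\Gamma=\Theta(\sqrt{m\ln m})$ | $\Gamma\sim\lambda_\alpha\sqrt m$ |
| $U_\Omega$ | $\Omega^2=O(1)$ | $\Omega^2\sim4\ln m$ | $\Omega^2=2\ln m+O(1)$ |

Theorem 3.1 is also useful for short routes. Let $S_k=\varepsilon_1+\dots+\varepsilon_k$. The reflected walk has the same law as $|S_k+\frac12|-\frac12$. For integer $\Gamma$, it exceeds $\Gamma$ exactly when $S$ reaches $\Gamma+1$ or $-\Gamma-2$. If $m\le3\Gamma+3$, these two events are disjoint, and the reflection principle gives

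$$\pi(m,\Gamma)=\mathbb P(S_m\ge\Gamma+1)+2\,\mathbb P(S_m\ge\Gamma+2)+\mathbb P(S_m\ge\Gamma+3).$$

Table 2 follows from this formula.

Table 2: Bounds on the smallest integer budget with $\rho(m,\Gamma)\le5\%$

| $m$ | Necessary $\Gamma$ | Sufficient $\Gamma$ | $2\pi(m,\Gamma)$ at the sufficient budget |
|---|---|---|---|
| 10 | 6 | 7 | 2.7% |
| 20 | 9 | 10 | 3.8% |
| 30 | 11 | 13 | 3.2% |

The budget may depend on the length of each route, in the spirit of Poss [7]. It cannot safely be reduced to $\lambda\sqrt{|I|}$ on each subpath $I$. For large $m$, the routes in the first remark of Section 4 pass this weaker test for any fixed $\lambda$, and their risk tends to one.

Two limitations should be noted. First, the constant $C$ obtained in Theorem 4.1 is large, so that theorem gives the growth rate rather than a practical radius. Second, our results assume that nominal times are mean times. The simulations in [4] use one-sided delays, so our bounds do not apply directly to the risks reported there.

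## 6 Conclusion

We determined how much of the classical probabilistic guarantee of robust optimization remains for a route with time windows and independent travel times. For the cardinality-constrained set and symmetric bounded deviations, only a constant factor is lost, and we found the exact limiting risk. For the axis-parallel ellipsoid and sub-Gaussian deviations, the bound $e^{-\Omega^2/2}$ must in general be multiplied by a factor of order $m$, and this factor suffices.

Three questions remain open. The first is whether $\rho(m,\Gamma)\le\pi(m,\Gamma-1)$ for all integers $\Gamma\ge1$, which would determine the required budget within one unit. The second is the best constant in Theorem 4.1. The third is whether that theorem holds for the ellipsoid truncated to the box.

## Appendix A Proof of Theorem 3.1

We use Lévy's reflection inequality (see [13, Chapter 2]) in the following form. For $A\subseteq\{1,\dots,m\}$, let $x^A$ denote $x$ with its coordinates outside $A$ set to zero.

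**Lemma A.1.** *If $f:\mathbb R^m\to\mathbb R$ is convex and $A_1\subseteq\dots\subseteq A_n$, then*

$$\mathbb P\big(\max_kf(\varepsilon^{A_k})>\Gamma\big)\le2\,\mathbb P(f(\varepsilon)>\Gamma).$$

*Proof.* Let $E_k$ be the event that $k$ is the first index with $f(\varepsilon^{A_k})>\Gamma$. Let $\varepsilon'$ be obtained from $\varepsilon$ by reversing the signs outside $A_k$. The map $\varepsilon\mapsto\varepsilon'$ preserves probability and maps $E_k$ onto itself.

Since $\varepsilon^{A_k}=(\varepsilon+\varepsilon')/2$, on $E_k$ at least one of $f(\varepsilon)$ and $f(\varepsilon')$ exceeds $\Gamma$. Hence $\mathbb P(E_k)\le2\,\mathbb P(E_k\cap\{f(\varepsilon)>\Gamma\})$. Summing over $k$ completes the proof. □

*Proof of Theorem 3.1.* The route with $\hat t_i=1$ and $[a_i,b_i]=[0,\Gamma]$ satisfies (2). For $\xi=\varepsilon$ its risk is $\pi(m,\Gamma)$, which proves the first inequality.

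For the second inequality, represent $\xi_i$ as $|\xi_i|\varepsilon_i$ with independent signs, and condition on the absolute values. Replacing $\hat t_i$ by $\hat t_i|\xi_i|$ preserves (2), so we may assume that $\xi=\varepsilon$.

Let $A(u)=\{i:\hat t_i>u\}$. If the route fails, then (1)–(3) give a subpath $I$ with

$$\int_0^\infty\sum_{i\in I\cap A(u)}\varepsilon_i\,du=X(I)>\int_0^\infty\min\{\Gamma,N_I(u)\}\,du.$$

For some $u$, the sum on the left therefore exceeds $\min\{\Gamma,N_I(u)\}$. It cannot exceed $N_I(u)$, so it exceeds $\Gamma$. Thus $D(\varepsilon^{A(u)})>\Gamma$. The sets $A(u)$ form a finite chain and $D$ is convex, so Lemma A.1 bounds the risk by $2\pi(m,\Gamma)$.

For the third inequality, let $g(x)=\max_{0\le s\le m}\sum_{i>s}x_i$. Then $D(\varepsilon)=\max_pg(\varepsilon^{(0,p]})$. Apply Lemma A.1 first to $g$ and the prefixes, and then to the coordinate sum and the suffixes:

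$$\pi(m,\Gamma)\le2\,\mathbb P(g(\varepsilon)>\Gamma)\le4\,\mathbb P\Big(\sum_i\varepsilon_i>\Gamma\Big).$$

The last inequality of the theorem is Hoeffding's inequality. □

## Appendix B Proof of Theorem 3.2

We first prove two lemmas. The first compares moving windows with a fixed window of width one.

**Lemma B.1.** *Let $\tilde a_0\le\dots\le\tilde a_{n-1}$ and $\tilde b_1\le\dots\le\tilde b_n$, and suppose that $\omega_k=\tilde b_k-\tilde a_{k-1}\ge0$ for all $k$. If $z\in\mathbb R^n$ satisfies $D(z)\le1$, then*

$$\sum_{k=j+1}^l\omega_kz_k\le\tilde b_l-\tilde a_j\qquad\text{for all }0\le j<l\le n.$$

*Proof.* Set $y_0=0$ and $y_k=\max\{0,y_{k-1}+z_k\}$. Then $0\le y_k\le D(z)\le1$ and $z_k\le y_k-y_{k-1}$.

Define $F_k(y)=(1-y)\tilde a_{k-1}+y\tilde b_k$. We have $\omega_kz_k\le F_k(y_k)-F_k(y_{k-1})$, and monotonicity gives $F_k\le F_{k+1}$ on $[0,1]$. The sum is therefore at most $F_l(y_l)-F_{j+1}(y_j)\le\tilde b_l-\tilde a_j$. □

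Write $Q(\lambda)=\mathbb P(\max_{0\le t\le1}|B_t|>\lambda)$, which is continuous in $\lambda$.

**Lemma B.2.** *If $Y_1,\dots,Y_m\in[-1,1]$ are independent and have mean zero, then for every $x>0$,*

$$\mathbb P(D(Y)>x)\le Q\Big(\frac{x}{\sqrt{m+m^{2/3}}}\Big)+4m^{-1/3}.$$

*Proof.* Apply Skorokhod's embedding [14, Section 37] successively to the $Y_i$. This gives stopping times $0=T_0\le\dots\le T_m$ such that $(B_{T_k})_k$ has the law of the partial sums of $Y$. The increments $T_i-T_{i-1}$ are independent, with mean $\mathbb EY_i^2\le1$ and second moment at most $4\,\mathbb EY_i^4\le4$.

Put $T=m+m^{2/3}$. Chebyshev's inequality gives $\mathbb P(T_m>T)\le4m^{-1/3}$. When $T_m\le T$, every interval sum of the embedded walk is at most $\max_{t\le T}(B_t-\min_{u\le t}B_u)$. By Lévy's theorem [15, Chapter 2], the process $B_t-\min_{u\le t}B_u$ has the law of $|B|$. Brownian scaling completes the proof. □

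*Proof of Theorem 3.2.* Donsker's theorem and Lévy's theorem give $\pi(m,\lambda\sqrt m)\to Q(\lambda)$. Since $\pi\le\rho\le\bar\rho$, it remains to bound $\bar\rho$ from above.

Fix a route that is robust feasible for $\Gamma=\lambda\sqrt m$, and independent centered variables $\xi_i\in[-1,1]$. All estimates below are uniform in these choices. Let $J=m^{2/5}$, and take $m$ large enough that $\Gamma'=\Gamma-3J>0$.

**Step 1: blocks and marked arcs.** Let $\ell=\lceil m^{3/4}\rceil$, $n=\lceil m/\ell\rceil$ and $q_k=\min\{k\ell,m\}$. Block $k$ is the subpath $(q_{k-1},q_k]$.

In each block, mark $\lceil\Gamma\rceil$ arcs with the largest deviations, or all arcs if there are fewer. There are $O(m^{3/4})$ marked arcs in total. Let $M(I)$ be the contribution of the marked arcs to $X(I)$, and let $\theta_k$ be the largest unmarked deviation in block $k$, or zero if there is none.

Consider the following two events.

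- $\mathcal G_1$: for every subpath $I$ contained in a block and every $u\ge0$, the sum of $\xi_i$ over the arcs $i\in I$ with $\hat t_i>u$ is at most $J$.
- $\mathcal G_2$: for every subpath $I$ and every $u\ge0$, the sum of $\xi_i$ over the marked arcs $i\in I$ with $\hat t_i>u$ is at most $J$.

Each event involves at most $m^3$ nonempty sums, each with $O(m^{3/4})$ terms. By Hoeffding's inequality, both events hold except with probability at most $2m^3\exp(-c_\lambda m^{1/20})=o(1)$, where $c_\lambda>0$ depends only on $\lambda$.

Each of these sums is also at most $N_I(u)$. Integrating over $u$, we obtain $X(I)\le h_J(I)$ on $\mathcal G_1$ whenever $I$ lies in a block, and $M(I)\le h_J(I)$ on $\mathcal G_2$ for every $I$. Moreover, if $I$ is split into three possibly empty subpaths, (3) gives

$$h_J(I_1)+h_J(I_2)+h_J(I_3)\le h_{3J}(I). \tag{6}$$

**Step 2: windows for the blocks.** Condition on values of the marked variables for which $\mathcal G_2$ holds. Let $s^+$ be the first block boundary at or after $s$, and let $p^-$ be the last one at or before $p$. Define

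$$\tilde a_k=\max_{s\le q_k}\big\{a_s+h_J(s,s^+]-M(0,s^+]\big\},$$

$$\tilde b_k=\min_{p\ge q_k}\big\{b_p-h_J(p^-,p]-M(0,p^-]\big\}.$$

Both sequences are nondecreasing and are fixed by the conditioning.

Let $s\le q_{k-1}$ and $p\ge q_k$ attain $\tilde a_{k-1}$ and $\tilde b_k$. By (2) and (6),

$$\begin{aligned}\omega_k=\tilde b_k-\tilde a_{k-1}&=b_p-a_s-h_J(s,s^+]-M(s^+,p^-]-h_J(p^-,p]\\&\ge h_\Gamma(s,p]-h_{3J}(s,p]\ \ge\ \Gamma'\theta_k.\end{aligned} \tag{7}$$

The last inequality follows from (3). Indeed, $(s,p]$ contains block $k$, so $N_{(s,p]}(u)\ge\Gamma$ for all $u<\theta_k$.

For an unmarked arc $i$ in a block $k$ with $\omega_k>0$, set $\gamma_i=\Gamma'\hat t_i/\omega_k$. Set $\gamma_i=0$ for all other arcs. By (7), we have $0\le\gamma_i\le1$. Define

$$z_k=\frac1{\Gamma'}\sum_{i=q_{k-1}+1}^{q_k}\gamma_i\xi_i.$$

The total unmarked delay in block $k$ equals $\omega_kz_k$. This also holds when $\omega_k=0$, since (7) then forces $\theta_k=0$.

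**Step 3: failure forces a large reflected walk.** Suppose that $\mathcal G_1$ holds and that $(s,p)$ is violated.

If $s^+\ge p^-$, then $(s,p]$ lies in at most two blocks. In that case $X(s,p]\le h_{3J}(s,p]\le b_p-a_s$, a contradiction.

Hence $s^+=q_j$ and $p^-=q_l$ for some $j<l$, and

$$\sum_{k=j+1}^l\omega_kz_k>b_p-a_s-h_J(s,s^+]-M(s^+,p^-]-h_J(p^-,p]\ge\tilde b_l-\tilde a_j.$$

Lemma B.1 gives $D(z)>1$, and therefore $D(\gamma_1\xi_1,\dots,\gamma_m\xi_m)>\Gamma'$.

Given the marked variables, the variables $\gamma_i\xi_i$ are independent, centered and contained in $[-1,1]$. We apply Lemma B.2 conditionally, average over the marked variables, and add the probability that $\mathcal G_1$ or $\mathcal G_2$ fails. The risk is at most

$$Q\Big(\frac{\lambda\sqrt m-3m^{2/5}}{\sqrt{m+m^{2/3}}}\Big)+o(1)=Q(\lambda)+o(1).\qquad\square$$

## Appendix C Proof of Theorem 4.1(i)

We group the pairs $(s,p)$ into bundles, each of which is controlled by one exponential supermartingale. The proof adapts three familiar ideas: counting over scales, as in well-separated pair decompositions [16]; the likelihood-ratio bound of change-point detection [17]; and the Monge exchange inequality [18].

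We may assume that $\Omega\ge4$, since otherwise $C=e^8$ suffices. Pairs with $v_p=v_s$ are never violated and are ignored.

For $j\in\mathbb Z$, put $L=\Omega^j$ and $\delta=L/\Omega^2$. A pair $(s,p)$ has *scale* $j$ if $L\le v_p-v_s<\Omega L$. Let $x(s)$ be $v_s$ rounded up to a multiple of $\delta$, and let $y(p)$ be $v_p$ rounded down to a multiple of $\delta$.

The edges $(x(s),y(p))$, over all pairs of scale $j$, form a bipartite graph $G_j$ with no isolated vertices. The *length* $y-x$ of every edge lies in $[L/2,\Omega L]$.

For a left vertex $x$ and a right vertex $y$, define

$$a(x)=\max\{a_s:x(s)=x\},\qquad b(y)=\min\{b_p:y(p)=y\}.$$

Whenever $x<y$, whether or not $(x,y)$ is an edge, (2) and (4) give

$$\sigma(x,y):=b(y)-a(x)-\Omega\sqrt{y-x}\ \ge0. \tag{8}$$

The *class* of an edge is the integer $\kappa\ge1$ such that

$$\kappa-1\le\frac{\Omega\,\sigma(x,y)}{\sqrt{y-x}}<\kappa.$$

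A *bundle* is a set of edges of $G_j$ that have the same class, share a vertex, and have lengths within a factor $(1+1/\Omega)^2$ of one another.

**Lemma C.1.** *The graphs $G_j$ have at most $20m$ vertices in total.*

*Proof.* For each left vertex $x$ of $G_j$, choose a pair $(s,p)$ of scale $j$ with $x(s)=x$. Assign to $x$ the arcs $i\in(s,p]$ with $v_{i-1}<v_s+\delta$. Each of them has $\hat t_i^2<\Omega L$, and their values $\hat t_i^2$ sum to at least $\delta$. Hence their values $\min\{1,\hat t_i^2/\delta\}$ sum to at least one.

An arc $i$ is assigned to at most two left vertices, because the assignment requires $v_s\in(v_{i-1}-\delta,v_{i-1}]$. The number of left vertices of $G_j$ is therefore at most

$$2\sum_{i:\ \hat t_i^2<\Omega^{j+1}}\min\{1,\hat t_i^2/\Omega^{j-2}\}.$$

Fix an arc with $\hat t_i>0$ and sum its terms over $j$. The first three are at most one, and the later ones are at most $1,\Omega^{-1},\Omega^{-2},\dots$. Their sum is less than five.

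Thus there are at most $10m$ left vertices in total. The argument for right vertices is symmetric. □

**Lemma C.2.** *For a bundle of class $\kappa$ in $G_j$, the probability that some pair of scale $j$ represented in the bundle is violated is at most $2e^6e^{-\Omega^2/2-\kappa}$.*

*Proof.* Let $\ell$ be the smallest length in the bundle and put $\theta=\Omega/\sqrt\ell$. Then $\theta^2\delta=L/\ell\le2$. Define

$$Z(s,p)=\exp\big(\theta X(s,p]-\tfrac12\theta^2(v_p-v_s)\big).$$

Suppose that a pair $(s,p)$ is violated and that its edge $(x,y)$ is in the bundle. Write $y-x=R^2\ell$, where $1\le R\le1+1/\Omega$. Then

$$\theta X(s,p]>\theta\big(b(y)-a(x)\big)\ge\Omega^2R+\kappa-1.$$

Also, $v_p-v_s\le R^2\ell+2\delta$. Consequently,

$$\ln Z(s,p)>\tfrac12\Omega^2-\tfrac12\Omega^2(R-1)^2+\kappa-3\ \ge\ \tfrac12\Omega^2+\kappa-4. \tag{9}$$

Assume that the shared vertex is a left vertex $x$. The other case follows by reversing the order of the arcs. The nodes with $x(s)=x$ form an interval $s_0\le s\le s_1$ with $v_{s_1}-v_{s_0}\le\delta$, and every relevant $p$ exceeds $s_1$. Thus

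$$Z(s,p)\le H\,Z(s_1,p),\qquad H=\max_{s_0\le s\le s_1}e^{\theta X(s,s_1]}.$$

The process $(Z(s_1,p))_{p\ge s_1}$ is a nonnegative supermartingale that starts at one and is independent of $H$. Its maximal inequality, applied conditionally on $H$, shows that (9) holds for some pair of the bundle with probability at most $\mathbb E[H]\,e^{-\Omega^2/2-\kappa+4}$.

Finally, $e^{\theta X(s,s_1]}$ is a submartingale as $s$ decreases. Doob's $L^2$ inequality gives

$$\mathbb EH\le2\big(\mathbb Ee^{2\theta X(s_0,s_1]}\big)^{1/2}\le2e^{\theta^2\delta}\le2e^2.\qquad\square$$

The next lemma is the step that uses the form $b_p-a_s$ of the thresholds.

**Lemma C.3.** *If $G_j$ has $n_j$ vertices, its edges of class $\kappa$ can be partitioned into at most $257\kappa^2n_j$ bundles.*

*Proof.* Consider only edges of class $\kappa$. We show that every nonempty set of such edges has a vertex whose incident edges split into at most $257\kappa^2$ bundles. Deleting that vertex and repeating proves the lemma.

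Let $x$ be the smallest left vertex with an edge. Let $y$ and $y'$ be its smallest and largest neighbors, and let $x'$ be the largest neighbor of $y$. Then $x\le x'<y\le y'$. Write $\ell=y-x$ and $y'-x=R^2\ell$, so that $1\le R\le\sqrt{2\Omega}$.

If $R\le1+1/\Omega$, the edges at $x$ form one bundle. Assume now that $R>1+1/\Omega$.

The terms involving $a$ and $b$ are the same in $\sigma(x,y')+\sigma(x',y)$ and in $\sigma(x,y)+\sigma(x',y')$. The latter sum is nonnegative by (8). Hence

$$\begin{aligned}\sigma(x,y')+\sigma(x',y)&\ge\Omega\big(\sqrt{y-x}-\sqrt{y-x'}-\sqrt{y'-x}+\sqrt{y'-x'}\big)\\&=\frac\Omega2\int_x^{x'}\Big(\frac1{\sqrt{y-u}}-\frac1{\sqrt{y'-u}}\Big)du\\&\ge\frac{\Omega(x'-x)}{2\sqrt\ell}\Big(1-\frac1R\Big),\end{aligned}$$

because the integrand increases with $u$.

Both $(x,y')$ and $(x',y)$ are edges of class $\kappa$, so the left side is at most $2\kappa R\sqrt\ell/\Omega$. Moreover,

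$$\frac{R^2}{R-1}=R+1+\frac1{R-1}\le\sqrt{2\Omega}+1+\Omega\le2\Omega.$$

It follows that $x'-x\le8\kappa\ell/\Omega$. All edges at $y$ therefore have lengths in $[(1-8\kappa/\Omega)\ell,\ \ell]$.

Since $2\ln(1+1/\Omega)\ge1/\Omega$, edges at $y$ whose lengths span a ratio $K$ split into at most $1+\Omega\ln K$ bundles. If $\kappa\le\Omega/16$, then $\ln K\le16\kappa/\Omega$, and $1+16\kappa$ bundles suffice. If $\kappa>\Omega/16$, we use $K\le2\Omega$ and obtain at most $1+\Omega^2\le257\kappa^2$ bundles. □

*Proof of Theorem 4.1(i).* Every pair that can be violated is represented in a bundle of some scale and class. By Lemmas C.1–C.3, the risk is at most

$$20m\sum_{\kappa\ge1}257\kappa^2\cdot2e^6e^{-\Omega^2/2-\kappa}=O(me^{-\Omega^2/2}).\qquad\square$$

## Appendix D Proof of Theorem 4.1(ii)

For the upper bound, each pair is violated with probability at most $\bar\Phi(\Omega)\le e^{-\Omega^2/2}/\Omega$. The union bound then covers the case $m\le\Omega$, and part (i) covers the case $m>\Omega$.

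For the lower bound, we use the windows

$$a_i=\frac{v_i}2,\qquad b_i=\frac{v_i+\Omega^2}2.$$

They satisfy (2) for any deviations, because $\frac12(\Omega^2+v_p-v_s)\ge\Omega\sqrt{v_p-v_s}$. By (1), the route fails exactly when some subpath $I$ satisfies

$$\sum_{i\in I}\big(\hat t_i\xi_i-\tfrac12\hat t_i^2\big)>\tfrac12\Omega^2. \tag{10}$$

Let $n=\min\{\lfloor\Omega/32\rfloor,\lfloor(m-1)/2\rfloor\}$. Form $q=\lfloor m/(2n+1)\rfloor$ disjoint segments of $2n+1$ consecutive arcs. In each segment, give the middle arc deviation $\Omega$ and the other arcs deviation $4$. Any remaining arcs have deviation zero.

**One segment.** Let $S_i$ be a random walk with $S_0=0$ and $N(-8,16)$ steps. Let $Y$ and $Y'$ be independent copies of $\max_{0\le i\le n}S_i$. Maximizing over the subpaths of a segment that contain its middle arc, we see that one of them satisfies (10) with probability

$$P=\mathbb E\,\bar\Phi\Big(\Omega-\frac{Y+Y'}\Omega\Big).$$

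Let $\phi$ be the standard normal density. The Mills ratio $\bar\Phi/\phi$ is decreasing, and its value at $\Omega$ is at least $\Omega/(1+\Omega^2)\ge1/(2\Omega)$. Hence, for $0\le w\le\Omega$,

$$\bar\Phi\Big(\Omega-\frac w\Omega\Big)\ge\frac{\phi(\Omega)}{2\Omega}\,e^{w-w^2/(2\Omega^2)}\ge\frac{\phi(\Omega)}{4\Omega}\,e^w.$$

Since $32n\le\Omega$, this yields

$$P\ge\frac{\phi(\Omega)}{4\Omega}\Big(\mathbb E\big[e^Y;\,Y\le16n\big]\Big)^2. \tag{11}$$

Split the expectation according to the index at which the walk attains its maximum, which is almost surely unique:

$$\mathbb E\big[e^Y;Y\le16n\big]=\sum_{i=0}^n\mathbb E\big[e^{S_i};\ S_i\le16n,\ S_i>S_l\ \text{for all }l<i\big]\cdot\mathbb P(S_1<0,\dots,S_{n-i}<0).$$

We have $\sum_{k\ge1}\bar\Phi(2\sqrt k)\le\sum_{k\ge1}e^{-2k}<1/4$. A union bound shows that the second factor in each term is at least $3/4$.

In the first factor, the weight $e^{S_i}$ has mean one and changes the law of the first $i$ steps to $N(8,16)$. Under this law, the same union bound shows that $S_i\le S_l$ for some $l<i$ with probability at most $1/4$. The event $S_i>16n$ is impossible for $i=0$, and has probability at most $\bar\Phi(2\sqrt i)<1/4$ for $i\ge1$. Thus the first factor is at least $1/2$.

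The expectation in (11) is therefore at least $3(n+1)/8$. For an absolute constant $c_1>0$, we obtain

$$P\ge c_1\frac{(n+1)^2}\Omega e^{-\Omega^2/2}.$$

**All segments.** The segments are independent, so the risk is at least $1-(1-P)^q\ge1-e^{-qP}$. Finally, $q\ge m/(4(n+1))$ and $n+1\ge\min\{\Omega/32,m/2\}$. Hence

$$qP\ge c\,m\min\{1,m/\Omega\}\,e^{-\Omega^2/2}=cr$$

for an absolute constant $c>0$. □
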